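# High-Precision LQG Control with One Linear Chance Constraint Is EXPTIME-Complete over Causal Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the linear–quadratic Gaussian (LQG) regulator under one chance constraint, which bounds the long-run average probability that a linear function of the state exceeds a threshold. The best linear feedback solves a semidefinite program. We show that optimisation over all causal policies is intractable, even for a known, stable, time-invariant, fully observed plant with a single unconstrained input. Fix any rational risk level $\delta\in(0,1/2)$, let the state dimension grow, and allow a tolerance $\tau$ in both cost and risk. When the data and $\tau$ are written in binary, deciding whether a cost budget can be met is EXPTIME-complete. Hence, unconditionally, no polynomial-time algorithm exists. When $1/\tau$ and the conditioning of the plant are polynomially bounded, the problem is PSPACE-complete. In that regime, an explicit sequence of plants has no $\tau$-optimal digital controllers of polynomial size unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. This covers finite-precision neural-network actors, however much data is used to train them.

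## I. INTRODUCTION

The LQG regulator minimises an average cost and places no limit on how often the state enters an unsafe region. In many applications that frequency is itself a specification, and it is imposed as a chance constraint [2], [3]. The simplest such constraint bounds the long-run average probability of one half-space. Among linear state-feedback laws, the resulting problem is a semidefinite program (SDP) [2]. Naha and Dey [1] recently studied a natural policy gradient actor–critic method that seeks the best linear law without a model.

They also note that the optimal policy is generally nonlinear, and they leave neural-network approximators for future work. This raises the question of whether any efficient method can reach the true optimum. There are reasons for hope. Under a variance-type risk constraint, the optimal causal policy is affine [5]. Under the chance constraint, the only non-quadratic term of the Lagrangian is a bounded analytic function of one scalar. We show that this one term makes accurate optimisation intractable in high dimension.

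### A. Related work

*1) Chance-constrained and risk-aware control.* Tractable designs restrict the policy to be linear [2], sample scenarios over a finite horizon [3], or constrain moments [4], [5]. These results do not determine the complexity of the chance-constrained problem over all causal policies.

*2) Learning under chance constraints.* The convergence analysis in [1] and the regret bounds in [6] use linear controllers as the benchmark. Nonlinear benchmarks are treated in [7] for scalar systems with safety constraints.

*3) Complexity studies.* Linear programs with a joint chance constraint over finitely many scenarios are NP-hard [8]. In linear control, hardness usually comes from restricting the information or structure of the controller [9], [10], or from an exponentially large state that is described succinctly [11]. EXPTIME-completeness is known for queueing networks [12] and probabilistic planning [13], whose dynamics are combinatorial. Our problem has explicit linear dynamics, full information and a single scalar constraint. We know of no earlier hardness result for it.

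We use several existing ideas. The reduction starts from games against nature [14] and from the interactive proofs of Shamir [15] and of Goldwasser, Kalai and Rothblum [16]. Encoding a computation in the minimisers of a translation-invariant energy is in the spirit of Gottesman and Irani [17]. Allender et al. [18] used interactive proofs to rule out succinct policies for factored Markov decision processes. Theorem 3 is an analogue of their result for linear plants.

### B. Our Approach and Contributions

A time-invariant linear plant has no clock, no bits and no logic gates, so the controller must be induced to supply them. The chance constraint gives the Lagrangian two wells, which makes a near-optimal input close to a train of pulses. A weak quadratic coupling between past inputs forces the gaps between pulses to spell out a computation. A coloured noise rewards the controller for copying fair coins into that computation, while its effect on the controller's own moves cancels.

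For every fixed rational $\delta\in(0,1/2)$, with the state dimension as part of the input, we obtain the following results.

1) The problem is EXPTIME-complete when the data and the tolerance are written in binary (Theorem 1).

2) It is PSPACE-complete when the conditioning and the inverse tolerance are polynomially bounded (Theorem 2).

3) In the latter regime, near-optimal digital controllers can require superpolynomial size, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ (Theorem 3).

All three lower bounds use a tolerance that shrinks with the dimension. We make no hardness claim for a fixed tolerance.

### C. Organisation

Section II defines the problem and Section III describes the reduction. Section IV states the results and Section V concludes. The longer proofs are in the appendices.

### D. Notations

| Symbol | Description |
|---|---|
| $\Phi,\ \varphi$ | Standard normal distribution function and density |
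| $\lVert\cdot\rVert$ | Euclidean or spectral norm |
| $\langle a_k\rangle_T$ | $\frac1T\sum_{k=0}^{T-1}\mathbb E[a_k]$ |
| $\mathbb 1\{\cdot\}$ | Indicator function |
| $\mathrm{poly}(\cdot)$ | A polynomial bound, which may depend on $\delta$ |
| $\mathrm{P/poly}$ | Languages with polynomial-size Boolean circuits [20] |

## II. PROBLEM FORMULATION

Consider the system

$$\mathbf x_{k+1}=\mathbf A\mathbf x_k+\mathbf B\mathbf u_k+\mathbf w_k,\qquad \mathbf x_0=0,\tag{1}$$

where $\mathbf x_k\in\mathbb R^n$, $\mathbf u_k\in\mathbb R^p$, and the $\mathbf w_k\sim\mathcal N(0,\Sigma_w)$ are independent. A causal policy chooses $\mathbf u_k$ as a measurable function of $\mathbf x_0,\dots,\mathbf x_k$ and of a random seed that is independent of the noise. Let $\mathcal F_k$ be generated by the seed and $\mathbf w_0,\dots,\mathbf w_{k-1}$. The cost and the risk are

$$J=\limsup_{T\to\infty}\langle \mathbf x_k^\top\mathbf Q\mathbf x_k+\mathbf u_k^\top\mathbf R\mathbf u_k\rangle_T,\qquad J_c=\limsup_{T\to\infty}\langle\mathbb 1\{\mathbf q^\top\mathbf x_{k+1}\ge\epsilon\}\rangle_T.\tag{2}$$

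As in [1], the aim is to minimise $J$ subject to $J_c\le\delta$. We denote the infimum by $J^*(\delta)$. A policy is *$\tau$-optimal* if $J\le J^*(\delta)+\tau$ and $J_c\le\delta+\tau$.

### A. Decision Problem

An instance $\mathcal I$ consists of the following rational data:

- the matrices $\mathbf A,\mathbf B$ and $\mathbf Q,\mathbf R,\Sigma_w\succ0$;
- a vector $\mathbf q\ne0$ and a threshold $\epsilon>0$;
- a stabilising gain $\mathbf K_0$;
- a budget $J_0>0$ and a tolerance $\tau\in(0,1)$.

Its bit length is $|\mathcal I|$. A policy is *acceptable* if $J\le J_0+\tau$ and $J_c\le\delta+\tau$. The promise problem $\mathrm{CC}_\delta$ is to distinguish two cases.

- **Yes:** some policy has $J\le J_0$ and $J_c\le\delta$.
- **No:** no policy is acceptable.

Any estimate lying between $J^*(\delta+\tau)-\tau/3$ and $J^*(\delta)+\tau/3$ decides this problem.

Let $\mathbf P_0$ solve $\mathbf P_0=\mathbf Q+\mathbf K_0^\top\mathbf R\mathbf K_0+(\mathbf A-\mathbf B\mathbf K_0)^\top\mathbf P_0(\mathbf A-\mathbf B\mathbf K_0)$. The *conditioning* $\chi$ is the largest of $2,n,p,J_0$ and the norms of $\mathbf A,\mathbf B,\mathbf Q^{\pm1},\mathbf R^{\pm1},\Sigma_w^{\pm1},\mathbf P_0$. By Cramer's rule, $\log(\chi/\tau)\le\mathrm{poly}(|\mathcal I|)$. In *unary* $\mathrm{CC}_\delta$, the input is padded to length at least $\chi/\tau$.

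### B. Controller Structure

A *digital controller of size $S$* is a Boolean circuit with at most $S$ gates and $S$ memory bits. At each step it reads its memory, fresh random bits, and bits of the state. Each state coordinate is rounded to a multiple of $2^{-S}$ and clipped to $[-2^S,2^S]$. The circuit outputs its new memory and the input $\mathbf u_k$ in the same number format. Finite-precision neural networks and online solvers with polynomial time and memory per step are digital controllers of polynomial size.

## III. ENCODING A GAME IN A CHANCE-CONSTRAINED LQG PROBLEM

### A. Games and Words

A game $\mathcal G$ consists of a Boolean circuit $F$ and a horizon $H\ge2$ that is a power of two. Its state is a bit string, with $z_0=0$. In round $t=0,\dots,H-1$, the player chooses a move $\alpha_t\in\{0,1\}$, a fair coin $\beta_t$ is then revealed, and $z_{t+1}=F(z_t,\alpha_t,\beta_t)$. The player wins if the first bit of $z_H$ is 1. Let $\mathrm{val}(\mathcal G)$ be the largest winning probability, and let $|\mathcal G|$ be the size of $F$ plus $\log_2H$.

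**Fact 1.** *Distinguishing $\mathrm{val}(\mathcal G)\ge0.9$ from $\mathrm{val}(\mathcal G)\le0.5$ is PSPACE-hard when $H$ is written in unary, and EXPTIME-hard when $H$ is written in binary.*

This restates two published results. Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier [15]. Every language in P has a public-coin interactive proof whose verifier uses polynomial time and logarithmic space [16]. Applied to the exponentially padded version of a language in EXPTIME, the second result gives a verifier that uses exponential time and polynomial space. In both cases, repetition reduces the error, $z_t$ is the verifier's configuration, and $F$ performs one of its steps.

To repeat the game indefinitely, append a counter modulo $H$ to the state. A circuit $\tilde F$ with $O(|\mathcal G|)$ two-input gates computes the new state and a *flag*. If the counter is $H-1$, the flag records whether the player has won, and the whole state is reset to 0. Otherwise the flag is 0.

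One round is written on $L$ consecutive positions, called *phases*, in the order

$$\text{move},\ \ \text{move}',\ \ P\text{ blanks},\ \ \text{coin},\ \ P\text{ blanks},\ \ \text{block},\ \ P\text{ blanks}.$$

The block lists, in order, a copy of the coin, the old state bits, the gates of $\tilde F$ in topological order, the new state bits, and the flag. Each phase has its own alphabet, disjoint from the others. A blank has one symbol. A gate has four, which record its two inputs and so determine its output. Every other phase has two.

The record is correct when the following conditions hold:

- move$'$ equals move, and the coin copy equals the coin;
- each old state bit equals the corresponding new state bit of the previous round;
- each gate input, new state bit and flag equals the value that feeds it.

Each condition links two positions at distance less than $L$. For $1\le r<L$, let $E_r$ be the set of symbol pairs $(\sigma,\sigma')$ that satisfy the conditions, if any, when $\sigma'$ stands $r$ positions after $\sigma$. A word is *legal* if all its pairs at each distance $r<L$ lie in $E_r$.

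### B. Pulse Structure

We assign a positive integer $c(\sigma)$ to each symbol so that

$$c(\sigma_1)+c(\sigma_2)+c(\sigma_3)\ \text{ determines the multiset }\{\sigma_1,\sigma_2,\sigma_3\}.\tag{3}$$

Set aside the symbols $\text{move}_1$, $\text{move}'_0$ and $\text{coin}_1$, where the subscript is the bit carried. Number the others $1,\dots,N_0$ and put $c(i)=i+Xi^2+X^2i^3$, with $X=3N_0^2+1$. A sum of three values determines three power sums, and hence the multiset. Let $c_*$ be the largest of these values, and set

$$G=8(10^4Lc_*)^2,\quad c(\text{move}_1)=4c_*,\quad c(\text{move}'_0)=16c_*,\quad c(\text{coin}_1)=G/8.\tag{4}$$

Each new value exceeds three times every earlier one, so (3) still holds. Note that $G=\mathrm{poly}(L)$.

The $j$-th symbol $\sigma_j$ of a word will be represented by a pulse at time $jG+c(\sigma_j)$, up to a common shift. Define

$$\mathcal D_r=\{rG+c(\sigma')-c(\sigma):(\sigma,\sigma')\in E_r\}\subset[rG-G/8,\ rG+G/8],\qquad D=LG-G/2.$$

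An integer in $[1,D]$ is *forbidden* if it lies in no $\mathcal D_r$.

A pulse sequence is a sequence $s_k\in\{0,1\}$, with $s_k=0$ for $k<0$. A pulse is a *defect* if it has no earlier pulse at a distance in $\mathcal D_1$, or if it has an earlier pulse at a forbidden distance. Cutting the list of pulses just before every defect divides it into *runs*. We penalise defects through

$$\Pi_k=s_k\Big(1-\sum_{d\in\mathcal D_1}s_{k-d}+2G\sum_{d\text{ forbidden}}s_{k-d}\Big).\tag{5}$$

### C. Reward Structure

The coins come from the process

$$h_{k+1}=\rho h_k+\sqrt{1-\rho^2}\,\nu_k,\qquad h_0=0,\tag{6}$$

where the $\nu_k$ are independent standard normal variables. We choose $\rho$ so that $h$ has almost no influence on the moves. Let

$$f(\rho)=\big(\rho^{c(\text{move}_0)}-\rho^{4c_*}\big)-\rho^G\big(\rho^{c(\text{move}'_1)}-\rho^{16c_*}\big).\tag{7}$$

For $\rho=e^{-x/G}$ with $x\in[1,2]$, the two brackets divided by $xc_*/G$ lie in $[2.9,4]$ and $[14,16]$, respectively. Thus $f<0$ at $x=1$ and $f>0$ at $x=2$. Since $|f'|\le3G$ on $[0,1]$, bisection finds, in time $\mathrm{poly}(P,G)$, a rational $\rho\in[e^{-2/G},e^{-1/G}]$ with $|f(\rho)|\le e^{-P}$.

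Set

$$\omega=1-\rho^{G/8-c(\text{coin}_0)}\ge0.1,\qquad \zeta=\frac1{1000H},\qquad g=\frac{\zeta}{LHG},$$

$$\theta=\frac{H\omega\varphi(0)+0.7\zeta}{LH},\qquad Y=\frac{300LHG}{g},\qquad\Lambda=6LH(Y+2).$$

Let $d_*\in\mathcal D_1$ be the distance from the symbol $\text{flag}_1$ to the blank that follows it. The per-stage reward of a pulse sequence is

$$r_k=s_k\big(h_k+\zeta s_{k-d_*}-\theta\big)-\Lambda\Pi_k.\tag{8}$$

We take $P$ to be a large constant multiple of $|\mathcal G|$. Since $L=O(P)$, $G=\mathrm{poly}(L)$ and $H\le2^{|\mathcal G|}$, this ensures

$$2LHe^{-P}\le g/100.\tag{9}$$

It also makes $G$ large enough for the next lemma.

### D. Plant Structure

Fix a rational $\epsilon$ with $0<\epsilon<|\Phi^{-1}(\delta)|/2$.

**Lemma 1 (Two wells).** *For every sufficiently large $G$, there are $u_-<0<u_+$ and $\lambda,\mu>0$ such that*

$$(1-\tfrac1G)\Phi(u_--\epsilon)+\tfrac1G\Phi(u_+-\epsilon)=\delta,\qquad\bar u:=(1-\tfrac1G)u_-+\tfrac1Gu_+<0,\tag{10}$$

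*and such that $U(u)=u^2+\lambda\Phi(u-\epsilon)-\mu u$ satisfies*

$$U(u_+)=U(u_-),\qquad U(u)-U(u_-)\ge\kappa\min_\pm|u-u_\pm|^2.\tag{11}$$

*Here $\kappa>0$ does not depend on $G$. The numbers $u_\pm,\bar u,\lambda,\mu$ have finite nonzero limits as $G\to\infty$, and they can be computed to $N$ bits in time $\mathrm{poly}(N,\log G)$.*

*Proof.* See Appendix A. ∎

The *ideal plant* has a scalar input and the state $\mathbf x=(v^0,\dots,v^D,m,h,\bar h,y)$, so $n=D+5$. The coordinate $h$ follows (6), and

$$v^0_{k+1}=u_k,\quad v^d_{k+1}=v^{d-1}_k,\quad m_{k+1}=(1-\eta)m_k+\eta u_k,\quad\bar h_{k+1}=h_k,\quad y_{k+1}=u_k+\xi_k.\tag{12}$$

The $\xi_k$ are further independent standard normal variables. The vector $\mathbf q$ selects $y$, so the conditional violation probability is $\Phi(u_k-\epsilon)$.

Expand (8) and replace $s_k$ by $s_k^2$ in the term that is linear in $s_k$ alone. Then substitute

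$$s_{k-d}\ \mapsto\ \frac{v^d-(u_-/\bar u)\,m}{u_+-u_-}\quad(0\le d\le D),\qquad h_k\mapsto\bar h.\tag{13}$$

The result is a quadratic form $\mathbf x^\top\mathbf C\mathbf x$, with $\mathbf C$ symmetric. Choose an integer $\Gamma\le\mathrm{poly}(G,H)$ with

$$\Gamma\ge1+2\lVert\mathbf C\rVert\big(1+(|u_-|+u_+)\sqrt n\big).$$

Put $M=-\mu/(2\bar u)>0$ and $\eta=c_\delta g/(n\Gamma^2)$, where $c_\delta>0$ is a sufficiently small rational constant. With $\mathbf e_m$ the unit vector of the coordinate $m$, the weights are

$$\mathbf Q=\eta(\Gamma\mathbf I-\mathbf C)+(M-\eta\Gamma)\mathbf e_m\mathbf e_m^\top\succeq\eta\mathbf I,\qquad R=1-\eta\Gamma(D+2)\ge\tfrac12.\tag{14}$$

Finally, define $J_\flat=U(u_-)-M\bar u^2-\lambda\delta+3\eta\Gamma$. By (10) and (11), it equals $(1-\frac1G)u_-^2+\frac1Gu_+^2+M\bar u^2+3\eta\Gamma$, so it lies between positive constants.

**Algorithm 1 (From a game to an instance).**

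1. Compute, in order, $P$, the sets $E_r$, the code $c$, $G$, $\rho$ and the coefficients of (8).
2. Compute the quantities of Lemma 1, and then $\mathbf C$, $\Gamma$, $\eta$ and the ideal plant.
3. Add independent $\mathcal N(0,\eta^6)$ noise to every coordinate other than $h$ and $y$.
4. Replace $\mathbf Q$ by a symmetric rational matrix within $\eta^3$ of it in norm.
5. Set $\mathbf K_0=0$. Choose a rational $J_0$ within $0.01\eta g$ of $J_\flat-0.12\eta g$.
6. Choose a rational $\tau$ with $0.005\eta g\le(1+\lambda)\tau\le0.01\eta g$.

## IV. ANALYTICAL RESULTS

We first relate the reward (8) to the game, and then relate the control cost to the reward. The main theorems follow from these two steps and a matching algorithm.

### A. Pulse Analysis

**Lemma 2 (Rigidity).** *(a) The sum $\sum_{k<T}\Pi_k$ is at least the number of defects before time $T$.*

*(b) A run $k_0<\dots<k_N$ with $N\ge2$ has exactly one of the following forms, with uniquely determined symbols and shift $k_*$:*

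- *forward: $k_j=k_*+jG+c(\sigma_j)$, and $\sigma_0\cdots\sigma_N$ is legal;*
- *backward: $k_j=k_*+jG-c(\sigma_j)$, and $\sigma_N\cdots\sigma_0$ is legal.*

*Proof.* See Appendix B. ∎

Now let $s_k$ be adapted to $\mathcal F_k$. A pulse at time $k$ is a *forward anchor* if it has at least $L$ predecessors in a forward run, it is a flag, and the new state just written is 0. This event belongs to $\mathcal F_k$, by Lemma 2 applied to the pulses up to time $k$.

If the run continues, a new game starts after $P$ blanks. Let $d_t$ and $e_t$ be the times at which $\text{move}_0$ and $\text{coin}_0$ would be placed in round $t$ of that game. Whether or not the run continues, define

$$\alpha_t=1-s_{d_t},\quad\beta_t=1-s_{e_t},\quad Z_t=\frac{h_{e_t}-\rho^{e_t-d_t}h_{d_t}}{\sqrt{1-\rho^{2(e_t-d_t)}}},\quad\beta^*_t=\mathbb 1\{Z_t<0\}.\tag{15}$$

Thus $\beta_t$ is the coin that the controller writes, and $\beta_t^*$ is the coin that the noise suggests.

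Let $W_k$ be the probability, given $\mathcal F_k$, that the moves $\alpha_t$ win against the coins $\beta_t^*$. The variable $Z_t$ is standard normal and independent of $\mathcal F_{d_t}$, while $\alpha_0,\dots,\alpha_t$ and $\beta_0^*,\dots,\beta_{t-1}^*$ are $\mathcal F_{d_t}$-measurable. Hence

$$W_k\le\mathrm{val}(\mathcal G)\quad\text{almost surely}.\tag{16}$$

Call a forward anchor *good* if $W_k>0.6$, and let $p_{\rm good}=\limsup_T\langle\mathbb 1\{k\text{ is a good anchor}\}\rangle_T$.

**Lemma 3 (Reward bounds).** *(a) Every adapted pulse sequence satisfies $\limsup_T\langle r_k\rangle_T\le0.02g+\zeta p_{\rm good}$.*

*(b) If $\mathrm{val}(\mathcal G)\ge0.9$, some pulse sequence that depends causally on $h$ has exactly one pulse in each interval $[jG,(j+1)G)$ and satisfies $\liminf_T\langle r_k\rangle_T\ge0.19g$.*

*Proof.* See Appendix C. ∎

### B. Plant Analysis

**Lemma 4 (Reduction).** *Algorithm 1 runs in time $\mathrm{poly}(|\mathcal G|)$. Its output has $p=1$, a stable matrix $\mathbf A$, and $\chi/\tau\le\mathrm{poly}(|\mathcal G|,H)$.*

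*(a) If $\mathrm{val}(\mathcal G)\ge0.9$, the output is a Yes instance.*

*(b) Given an acceptable policy, let $s_k=1$ exactly when $u_k$ is nearer to $u_+$ than to $u_-$. Then $p_{\rm good}\ge0.06/(LHG)$. In particular, by (16), the output is a No instance if $\mathrm{val}(\mathcal G)\le0.5$.*

*Proof.* See Appendix D. ∎

**Lemma 5 (Upper bounds).** *$\mathrm{CC}_\delta$ can be decided in time $(\chi/\tau)^{O(n+p)}\mathrm{poly}(|\mathcal I|)$. It can also be decided in space $\mathrm{poly}(|\mathcal I|,\chi/\tau)$.*

*Proof.* See Appendix E. ∎

### C. Complexity Results

**Theorem 1.** *For every rational $\delta\in(0,1/2)$, $\mathrm{CC}_\delta$ is EXPTIME-complete, even for stable single-input plants. Moreover, there is $\gamma>0$ such that every deterministic algorithm for it takes time at least $2^{|\mathcal I|^\gamma}$ on infinitely many instances.*

*Proof.* Hardness follows from Fact 1 and Lemma 4. Membership follows from Lemma 5 and the bound $\log(\chi/\tau)\le\mathrm{poly}(|\mathcal I|)$. By the time hierarchy theorem [20], some language in EXPTIME cannot be decided in time $O(2^N)$ on inputs of length $N$. It reduces in polynomial time to instances of length $O(N^a)$ for some $a$, so $\gamma=1/(2a)$ suffices. ∎

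**Theorem 2.** *For every rational $\delta\in(0,1/2)$, unary $\mathrm{CC}_\delta$ is PSPACE-complete, even for stable single-input plants. Hence $\mathrm{CC}_\delta$ has a deterministic algorithm with running time $\mathrm{poly}(|\mathcal I|,\chi,1/\tau)$ if and only if $\mathrm P=\mathrm{PSPACE}$.*

*Proof.* Combine Fact 1 for unary $H$, Lemma 4, and the space bound of Lemma 5. ∎

These theorems concern the optimal value. They leave open whether a small near-optimal actor exists and is merely hard to find.

**Theorem 3.** *Fix a rational $\delta\in(0,1/2)$. There are feasible, stable, single-input instances $\mathcal I_1,\mathcal I_2,\dots$, with $\mathcal I_N$ computable in time $\mathrm{poly}(N)$ and with $\chi/\tau\le\mathrm{poly}(N)$, that have the following property. If every $\mathcal I_N$ has a $\tau$-optimal digital controller of size $\mathrm{poly}(N)$, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

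*Proof.* See Appendix F. ∎

**Remark 1.** Theorem 3 does not depend on how the controller is obtained. It applies to model-free and model-based methods alike, with any amount of data and training time.

**Remark 2 (Slater's condition).** The analysis in [1] assumes a strictly feasible linear law. In our single-input instances, a constant input is strictly feasible but no linear law is. The three theorems also hold under that assumption if two inputs are allowed.

To see this, let $\vartheta=\eta^3$ and reduce the variance of $\xi_k$ to $1-\vartheta^2$. Add a coordinate $y'_{k+1}=y_k+u'_k+\vartheta\xi'_k$, with fresh standard normal noise $\xi'_k$, and let $\mathbf q$ select $y'$. Give $y'$ the weight $\vartheta$ and the new input $u'$ the weight $\vartheta^{-4}$. The stabilising linear law $u=0$, $u'=-y$ has risk $\Phi(-\epsilon/\vartheta)<\delta$. For a policy of cost $O(1)$, the average of $\mathbb E|u'_k|$ is $O(\vartheta^2)$, so $u'$ changes the risk by $O(\vartheta)$. Apart from the nonnegative cost of $u'$, the cost also changes by $O(\vartheta)$. These changes are negligible against the margins of order $\eta g$ in Appendix D.

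## V. CONCLUSION

One averaged half-space constraint makes LQG control over causal policies EXPTIME-complete at high precision. At inverse-polynomial precision and polynomial conditioning, the problem is PSPACE-complete. The restriction to linear policies in [1] and [2] therefore cannot simply be removed. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, no polynomial-size digital actor is accurate to every inverse-polynomial tolerance on all polynomially conditioned plants. For fixed $n$ and $p$, Lemma 5 gives a running time polynomial in $|\mathcal I|$ and $\chi/\tau$. The case of a fixed tolerance and growing dimension is not settled here.

## APPENDIX A: PROOF OF LEMMA 1

Let $\Psi(a,b)=\Phi(b)-\Phi(a)-\frac12(b-a)(\varphi(a)+\varphi(b))$. Suppose that $a<0$, $b>|a|$ and $\Psi(a,b)=0$. Put

$$\lambda=\frac{2(b-a)}{\varphi(a)-\varphi(b)}>0,\qquad\mu'=2a+\lambda\varphi(a)=2b+\lambda\varphi(b)>0,$$

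and let $V(t)=t^2+\lambda\Phi(t)-\mu't$. Then $V'(a)=V'(b)=0$ and $V(b)-V(a)=\lambda\Psi(a,b)=0$. By Rolle's theorem, $V'$ has a third zero between $a$ and $b$.

The function $V''(t)=2-\lambda t\varphi(t)$ has at most two zeros, counted with multiplicity. Hence these three zeros of $V'$ are simple and there are no others. Since $V(t)/t^2\to1$ as $|t|\to\infty$, the points $a$ and $b$ are the only global minimisers, and $V''$ is positive at both. It follows that $V(t)-V(a)\ge\kappa\min(|t-a|,|t-b|)^2$, with $\kappa>0$ locally uniform in $(a,b)$.

Let $a_0=\Phi^{-1}(\delta)<0$. We have $\Psi(a_0,|a_0|)>0$, and $\Psi(a_0,b)\to-\infty$ as $b\to\infty$. So there is a root $b_0>|a_0|$, and at this root

$$\partial_b\Psi=-\tfrac14\big(\varphi(a_0)-\varphi(b_0)\big)V''(b_0)\ne0.$$

Consider the two equations $(1-\frac1G)\Phi(a)+\frac1G\Phi(b)=\delta$ and $\Psi(a,b)=0$. At $1/G=0$, their Jacobian at $(a_0,b_0)$ is triangular and invertible. The Newton map with a fixed rational approximation of the inverse Jacobian is therefore a contraction near $(a_0,b_0)$, uniformly for large $G$. Its fixed point $(a,b)$ tends to $(a_0,b_0)$ as $G\to\infty$. From a fixed rational starting point, $O(N)$ iterations give $N$ bits, with $\Phi$ and $\varphi$ evaluated by their power series.

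Finally, set $u_-=a+\epsilon$, $u_+=b+\epsilon$ and $\mu=\mu'+2\epsilon$. Then $U(\epsilon+t)-V(t)$ is constant, and $\bar u\to a_0+\epsilon<0$. ∎

## APPENDIX B: PROOF OF LEMMA 2

(a) For a pulse at $k$, let $n_k$ and $f_k$ count the earlier pulses at distances in $\mathcal D_1$ and at forbidden distances, respectively. We have $1-n_k\ge\mathbb 1\{n_k=0\}-\binom{n_k}2$. Two pulses counted by $n_k$ are at most $G/4$ apart, which is a forbidden distance. Each such pair arises from at most $G$ values of $k$. Summing over the pulses before $T$ gives $\sum\binom{n_k}2\le G\sum f_k$. Hence $\sum\Pi_k\ge\sum(\mathbb 1\{n_k=0\}+Gf_k)$, which is at least the number of defects.

(b) For $j\ge1$, the pulse $k_j$ is not a defect. So $k_j-k_{j-1}$ is at most $9G/8$ and is not forbidden, and it therefore lies in $\mathcal D_1$. By (3), there is a unique pair $(\sigma_j^-,\sigma_j^+)\in E_1$ with

$$k_j-k_{j-1}=G+c(\sigma_j^+)-c(\sigma_j^-).$$

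In the free abelian group on the symbols, put $\Delta_j=[\sigma_j^+]-[\sigma_j^-]$. We claim that, for $1\le j-i<L$,

$$\Delta_{i+1}+\dots+\Delta_j=[\sigma']-[\sigma]\quad\text{for some }(\sigma,\sigma')\in E_{j-i}.\tag{17}$$

We use induction on $j-i$. The claim for $(i,j-1)$ writes $k_j-k_i-(j-i)G$ as a sum of two differences of code values, so its modulus is at most $G/4$. Since $k_j-k_i\le D$ is not forbidden, it lies in $\mathcal D_{j-i}$. Equating the two expressions for $k_j-k_i$ gives an equality between two sums of three code values. Then (3) gives (17).

For two consecutive terms, (17) forces a cancellation. Either $\sigma_j^+=\sigma_{j+1}^-$, which we call a forward junction, or $\sigma_j^-=\sigma_{j+1}^+$, a backward junction. The phase of $\sigma^-$ increases by one in the first case and decreases by one in the second.

Suppose that two consecutive junctions have different types. Then $\sigma_j^-,\sigma_{j+1}^-,\sigma_{j+2}^-$ have phases of the form $i,i\pm1,i$. Replacing symbols by their phases in $\Delta_j+\Delta_{j+1}+\Delta_{j+2}$ leaves a coefficient of modulus 2, contrary to (17). So all junctions have the same type.

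In the forward case, put $(\sigma_{j-1},\sigma_j)=(\sigma_j^-,\sigma_j^+)$. In the backward case, put $(\sigma_{j-1},\sigma_j)=(\sigma_j^+,\sigma_j^-)$. The gaps telescope to the stated formula for $k_j$, and (17) gives legality. ∎

## APPENDIX C: PROOF OF LEMMA 3

A *backward anchor* is a coin copy with at least $L$ predecessors in a backward run. To each anchor $k$ of either kind, we attach a set of times in $[k+PG,\ k+2LHG]$, called its *episode*, and a payoff $X_k$. Both are defined even if the run ends early, so we never condition on its survival.

For $l\ge k$, write $h_l=\rho^{l-k}h_k+h'_l$. Since $\rho^{PG}\le e^{-P}$, the first term contributes at most $LHe^{-P}|h_k|$ in modulus over an episode. Given $\mathcal F_k$, the process $h'$ is centred Gaussian with variance at most 1, and $\mathbb E[h'_{l'}\mid\mathcal F_l]=\rho^{l'-l}h'_l$ for $l'\ge l$. Write $\mathbb E_k$ for expectation given $\mathcal F_k$, and put $\mathrm{err}_k=LHe^{-P}(1+|h_k|)$.

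**Step 1: forward anchors.** The episode consists of the $LH$ times that encode the next game, with the moves $\alpha_t$ and coins $\beta_t$ of (15). Its payoff is

$$X_k=\sum_{l\in\text{episode}}(h_l-\theta)+\zeta\,\mathbb 1\{\alpha\text{ wins against }\beta\}.$$

We compute the contribution of round $t$ to $\mathbb E_k\sum h'_l$.

- The times of the blanks are $\mathcal F_k$-measurable, so they contribute 0.
- The times of move and move$'$ are $\mathcal F_{d_t}$-measurable and at least $d_t$. Given $\mathcal F_{d_t}$, they contribute $h'_{d_t}\big(\text{const}+\rho^{-c(\text{move}_0)}f(\rho)\mathbb 1\{\alpha_t=0\}\big)$, by (7). The expectation of this has modulus at most $2e^{-P}$.
- Each time in the block is $\mathcal F_{e_t}$-measurable and at least $e_t+PG$. It contributes at most $e^{-P}$ in modulus.
- Given $\mathcal F_{e_t}$, the coin contributes $h'_{e_t}(1-\omega+\omega\mathbb 1\{\beta_t=0\})$. Since $\mathbb E_k|h'_{e_t}-Z_t|\le2e^{-P}$, its expectation is within $2e^{-P}$ of $\omega\,\mathbb E_k[Z_t\mathbb 1\{\beta_t=0\}]$.

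The errors total at most $Le^{-P}$ per round. Moreover,

$$Z_t\mathbb 1\{\beta_t=0\}=\max(Z_t,0)-|Z_t|\mathbb 1\{\beta_t\ne\beta_t^*\},\qquad \mathbb E_k\max(Z_t,0)=\varphi(0).$$

By the definition of $\theta$, the value $\mathbb E_kX_k$ is therefore within $\mathrm{err}_k$ of

$$\zeta\big(\mathbb P\{\alpha\text{ wins against }\beta\mid\mathcal F_k\}-0.7\big)-\omega\sum_t\mathbb E_k\big[|Z_t|\mathbb 1\{\beta_t\ne\beta_t^*\}\big].\tag{18}$$

The probability in (18) is at most $W_k+\sum_t\mathbb P\{\beta_t\ne\beta_t^*\mid\mathcal F_k\}$. For each $t$,

$$\mathbb E_k\big[(\zeta-\omega|Z_t|)\mathbb 1\{\beta_t\ne\beta_t^*\}\big]\le\zeta\,\mathbb P\{|Z_t|\le\zeta/\omega\}\le\zeta^2/\omega.$$

Since $H\zeta/\omega\le0.01$, we obtain

$$\mathbb E_kX_k\le\zeta(W_k-0.69)+\mathrm{err}_k\le\zeta\,\mathbb 1\{k\text{ is good}\}+\mathrm{err}_k.\tag{19}$$

**Step 2: backward anchors.** Let $k^\circ=k+c(\sigma)$, where $\sigma$ is the anchor's symbol. If the run continues, the $(P+1)$-th pulse after the anchor is the coin. Its value, and hence its time, is already fixed by the copy at time $k$.

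The episode consists of that time and of one time for each $j=P+2,\dots,P+L$. The latter is the first pulse in $[k^\circ+jG-16c_*,\ k^\circ+jG]$, or the right endpoint if there is none. Put $X_k=\sum_{l\in\text{episode}}(h_l-\theta)+\zeta$.

At the coin time and at each right endpoint, $h'$ has conditional mean zero. Each increment of $h'$ has variance at most $2(1-\rho)\le4/G$. So the choice within one interval changes the expectation by at most $32c_*/\sqrt G$. Using (4) and $L\theta\ge0.1\varphi(0)>0.03$, we get

$$\mathbb E_kX_k\le\frac{32Lc_*}{\sqrt G}+\zeta-L\theta+\mathrm{err}_k\le\mathrm{err}_k.\tag{20}$$

**Step 3: accounting.** Fix $T$. Call an episode *complete* if, before time $T$, the run of its anchor contains $P+LH$ further pulses in the forward case, or $P+L$ in the backward case. By Lemma 2, a complete episode consists of exactly the last $LH$, respectively $L$, of those pulses.

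Each such pulse has only one earlier pulse within distance $9G/8$. By (3), that gap equals $d_*$ only if it joins $\text{flag}_1$ and the adjacent blank. Hence the sum of $s_l(h_l+\zeta s_{l-d_*}-\theta)$ over a complete episode equals $X_k$ in the forward case, and is at most $X_k$ in the backward case.

A forward run, if it lasts, reaches a flag with at least $L$ predecessors within $2L$ pulses, and it reaches the state 0 within $H$ further rounds. From then on it has an anchor every $LH$ pulses. A backward run has its first anchor within $2L$ pulses, and then one every $L$ pulses. The complete episodes of a run are thus disjoint and adjacent. At most $4LH$ of its pulses before $T$ lie outside them, and at most two of its anchors before $T$ have incomplete episodes.

When we replace the rewards by the payoffs of all anchors before $T$, each run therefore leaves at most $6LH$ unmatched terms. A term at time $l$ has modulus at most $|h_l|+2\le Y+2+h_l^2/Y$. Each time $l$ occurs in at most $3LHG$ such terms. By Lemma 2(a), the penalty in (8) cancels the amount $6LH(Y+2)=\Lambda$ per run. Thus, on every sample path,

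$$\sum_{k<T}r_k\le\sum_{\text{anchors }k<T}X_k+\frac{3LHG}{Y}\sum_{l<T+2LHG}h_l^2.$$

Take expectations and apply (19) and (20). We have $\mathbb E\,\mathrm{err}_k\le g/100$ by (9), and $3LHG/Y=g/100$. This proves (a).

**Step 4: proof of (b).** Start at phase 0 with state 0. Place the $j$-th pulse at $jG+c(\sigma_j)$, where the word records optimal play with $\beta_t=\beta_t^*$ in every game. This rule is causal, because $Z_t$ is known at $e_t$, the earlier of the two possible coin times.

Pulses at least $L$ positions apart are more than $D$ steps apart. So $\Pi_k=0$ except at the first pulse. Every game after the first is the episode of a forward anchor. That anchor has at most two possible times, so $\mathbb E|h_k|\le2$ there. By (18) and (9), each such game has expected payoff at least $0.2\zeta-3LHe^{-P}\ge0.19\zeta$. A game lasts $LHG$ steps, which proves (b). ∎

## APPENDIX D: PROOF OF LEMMA 4

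**Step 1: an identity for the ideal plant.** Consider an adapted input of finite cost. Summing over the coordinates in (12) gives

$$\langle\lVert\mathbf x_{k+1}\rVert^2-m_{k+1}^2\rangle_T\simeq(D+2)\langle u_k^2\rangle_T+3.$$

Here $\simeq$ means equality up to $O((1+\mathbb E\lVert\mathbf x_T\rVert^2)/T)$, with a constant independent of $T$. We also have

$$Mm^2=M(m-\bar u)^2-\mu m-M\bar u^2,\qquad\sum_{k<T}(u_k-m_{k+1})=(\eta^{-1}-1)m_T.$$

Substituting these relations into (14) yields

$$\begin{aligned}&\langle\mathbf x_k^\top\mathbf Q\mathbf x_k+Ru_k^2+\lambda(\Phi(u_k-\epsilon)-\delta)\rangle_T\\&\quad\simeq J_\flat+\big\langle U(u_k)-U(u_-)+M(m_{k+1}-\bar u)^2-\eta\,\mathbf x_{k+1}^\top\mathbf C\mathbf x_{k+1}\big\rangle_T.\end{aligned}\tag{21}$$

Since $\mathbf Q\succ0$ and the cost is finite, $\mathbb E\lVert\mathbf x_T\rVert^2$ is bounded along a subsequence. The error in (21) vanishes along it.

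For $k\ge D$, form $\hat{\mathbf x}_{k+1}$ from $\mathbf x_{k+1}$ by replacing each $u_{k-d}$ with the nearer well, and $m_{k+1}$ with $\bar u$. By (13), $\hat{\mathbf x}_{k+1}^\top\mathbf C\hat{\mathbf x}_{k+1}=r_k$. Let $\psi_k=\lVert\mathbf x_{k+1}-\hat{\mathbf x}_{k+1}\rVert$. The form $\mathbf C$ does not involve the coordinates $h$ and $y$, so the choice of $\Gamma$ gives

$$|\mathbf x_{k+1}^\top\mathbf C\mathbf x_{k+1}-r_k|\le\Gamma\big(\psi_k^2+\psi_k(1+|h_k|)\big).\tag{22}$$

The first $D$ steps do not affect the limits below.

**Step 2: lower bound.** Put $\kappa_1=\min(\kappa,M)/n$. By (11), the average of $U(u_k)-U(u_-)+M(m_{k+1}-\bar u)^2$ is asymptotically at least $\kappa_1\langle\psi_k^2\rangle_T$. For small $c_\delta$ we have $\eta\Gamma\le\kappa_1/2$, and hence

$$\kappa_1\psi_k^2-\eta\Gamma\big(\psi_k^2+\psi_k(1+|h_k|)\big)\ge-\frac{\eta^2\Gamma^2(1+|h_k|)^2}{2\kappa_1}.$$

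The expectation of the right-hand side is at least $-2\eta^2\Gamma^2/\kappa_1\ge-0.01\eta g$. By (21) and (22), the ideal cost $J^{\rm id}$ satisfies

$$J^{\rm id}+\lambda(J_c-\delta)\ge J_\flat-\eta\limsup_T\langle r_k\rangle_T-0.01\eta g.\tag{23}$$

**Step 3: upper bound.** Suppose that $\mathrm{val}(\mathcal G)\ge0.9$. Apply $u_k=u_-+(u_+-u_-)s_k$, with the pulses of Lemma 3(b). Their density is $1/G$, so $J_c=\delta$ by (10).

The partial sums of $u_k-\bar u$ have modulus at most $u_+-u_-$. Summation by parts then gives

$$|m_k-\bar u|\le2\eta(u_+-u_-)+(1-\eta)^k|\bar u|.$$

Thus $\psi_k=O(\eta)$ eventually, $U(u_k)=U(u_-)$, and $\mathbb E\lVert\mathbf x_k\rVert^2$ is bounded. By (21) and (22), for small $c_\delta$,

$$J^{\rm id}\le J_\flat-0.19\eta g+O(\eta^2\Gamma)\le J_\flat-0.18\eta g.\tag{24}$$

**Step 4: the actual plant.** Drive both plants with the same input and the same $\nu_k,\xi_k$. The added noise only enlarges the filtration, so (23) and Lemma 3 still apply. The coordinates $h$ and $y$ agree in the two plants. Hence the risks agree, and the policy of Step 3 remains available.

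The difference of the states has mean square at most $\eta^6(n^2+\eta^{-1})\le2\eta^4$, and $\lVert\mathbf Q\rVert=O(1)$. By Minkowski's inequality, the added noise changes the square root of the cost by $O(\eta^2)$. Rounding $\mathbf Q$ changes the cost by a factor in $[1-\eta^2,1+\eta^2]$, because $\mathbf Q\succeq\eta\mathbf I$. Since $\eta\le c_\delta g$, it follows that $|J-J^{\rm id}|\le0.01\eta g$ whenever either cost is at most $J_\flat+1$.

For (a), inequality (24) gives $J\le J_\flat-0.17\eta g\le J_0$.

For (b), an acceptable policy has $J^{\rm id}+\lambda(J_c-\delta)\le J_\flat-0.09\eta g$. By (23), $\limsup_T\langle r_k\rangle_T\ge0.08g$. Lemma 3(a) then gives $p_{\rm good}\ge0.06g/\zeta=0.06/(LHG)$.

**Step 5: size.** We have $n,G\le\mathrm{poly}(|\mathcal G|)$ and $\eta^{-1},g^{-1}\le\mathrm{poly}(|\mathcal G|,H)$. All numbers are therefore needed to only $\mathrm{poly}(|\mathcal G|)$ bits. The matrix $\mathbf A$ consists of a nilpotent shift and blocks of size at most two, with eigenvalues $0$, $\rho$ and $1-\eta$. Thus $\sum_j\lVert\mathbf A^j\rVert^2=O(n+G+\eta^{-1})$. This bounds $\lVert\mathbf P_0\rVert$, and hence $\chi/\tau$, as claimed. ∎

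## APPENDIX E: PROOF OF LEMMA 5

In this proof, $C$ denotes quantities bounded by $\mathrm{poly}(\chi/\tau)$.

**Step 1: a finite horizon suffices.** Let $\mathbf S$ and $\mathbf K$ be the Riccati solution and the gain of the unconstrained problem. Put $\mathbf A_K=\mathbf A-\mathbf B\mathbf K$ and $\mathbf R_S=\mathbf R+\mathbf B^\top\mathbf S\mathbf B$. From $\mathbf Q\preceq\mathbf S\preceq\mathbf P_0$ and $\mathbf A_K^\top\mathbf S\mathbf A_K\preceq\mathbf S-\mathbf Q$, we get $\lVert\mathbf A_K^j\rVert\le\chi(1-\chi^{-2})^{j/2}$.

Write $\mathbf u_k=-\mathbf K\mathbf x_k+\mathbf v_k$. Completing the square shows that the average cost over $T$ steps is

$$\mathrm{tr}(\mathbf S\Sigma_w)+\langle\mathbf v_k^\top\mathbf R_S\mathbf v_k\rangle_T-\mathbb E[\mathbf x_T^\top\mathbf S\mathbf x_T]/T.\tag{25}$$

The function $\varpi(\mathbf z)=\mathbb P\{\mathbf q^\top(\mathbf z+\mathbf w_0)\ge\epsilon\}$ is $\sqrt\chi$-Lipschitz. For $\lambda\in[0,2\chi/\tau]$, let $V_N(\mathbf x)$ be the least expected value of

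$$\sum_{k<N}\big[\mathbf v_k^\top\mathbf R_S\mathbf v_k+\lambda\varpi(\mathbf A_K\mathbf x_k+\mathbf B\mathbf v_k)\big]$$

from the initial state $\mathbf x$. Two initial states can use the same $\mathbf v$, viewed as a function of the noise. So $V_N$ is $C$-Lipschitz, uniformly in $N$.

Comparison with $\mathbf v=0$ in the Bellman recursion shows that minimisers satisfy $\lVert\mathbf v\rVert\le C$. Optimal trajectories from 0 therefore satisfy $\mathbb E\lVert\mathbf x_k\rVert\le C$. Splitting and concatenating optimal policies gives $|V_{N+N'}(0)-V_N(0)-V_{N'}(0)|\le C$. Hence $\bar V=\lim V_N(0)/N$ exists, and $|V_N(0)/N-\bar V|\le C/N$.

We claim that

$$\mathcal L^*(\lambda):=\inf\big[J+\lambda(J_c-\delta)\big]=\mathrm{tr}(\mathbf S\Sigma_w)+\bar V-\lambda\delta.$$

For the lower bound, use (25) along a subsequence on which $\mathbb E\lVert\mathbf x_T\rVert^2$ is bounded. For the upper bound, repeat the optimal $N$-step rule for $\mathbf v$ as a function of the noise in the current block. The average cost then converges, and the Lipschitz bound shows that each block contributes at most $V_N(0)+C$. Let $N\to\infty$.

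**Step 2: duality.** On a Yes instance, $\mathcal L^*(\lambda)\le J_0$ for every $\lambda$.

The set of pairs $(j,j_c)$ such that some policy has $J\le j$ and $J_c\le j_c$ is convex, because a policy may randomise at time 0. On a No instance, this set misses the quadrant $\{j\le J_0+\tau,\ j_c\le\delta+\tau\}$. By separation, there is $t\in[0,1]$ such that every finite-cost policy has

$$tJ+(1-t)J_c\ge tJ_0+(1-t)\delta+\tau.$$

Put $t'=t+\tau/(2\chi)\le2$. Since $J\ge0$ and $J_0\le\chi$, we get $t'J+(1-t)(J_c-\delta)\ge t'J_0+\tau/2$. So $\mathcal L^*(\lambda)\ge J_0+\tau/4$ at $\lambda=(1-t)/t'\le2\chi/\tau$.

The function $\mathcal L^*$ is 1-Lipschitz. It therefore suffices to evaluate it within $\tau/20$ at $C$ grid points, for which a horizon $N\le C$ is enough.

**Step 3: discretisation.** Riccati iteration gives $\mathbf S$ and $\mathbf K$ to the required accuracy in time $\mathrm{poly}(|\mathcal I|,\chi/\tau)$. Quantise and truncate the independent normal components of the noise, with mean error at most $\Delta$. Restrict $\mathbf v$ to a $\Delta$-grid in the ball of radius $C$, and round the states to a $\Delta$-grid.

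By the Lipschitz bounds, each Bellman step adds an error of at most $C\Delta$. So some $\Delta\ge1/\mathrm{poly}(\chi/\tau)$ suffices. The reachable grid states stay in a ball of radius $\mathrm{poly}(\chi/\tau)$. Tabulating the recursion gives the time bound. Evaluating it depth first, with depth $N$, gives the space bound. ∎

## APPENDIX F: PROOF OF THEOREM 3

We use the following result of Gemmell and Sudan [19]. Suppose that a function agrees with a polynomial $\mathbb F^N\to\mathbb F$ of degree at most $N$ on at least a fraction $0.55$ of the inputs, and that $|\mathbb F|$ is at least a sufficiently large polynomial in $N$. Then a randomised polynomial-time algorithm with access to that function evaluates the polynomial at every point, with high probability.

**Step 1: the instances.** Let $\hat f_N$ be the multilinear extension of the indicator of a PSPACE-complete language on $\{0,1\}^N$. Take it over such a field, of characteristic two and of polynomial size. It is computable in polynomial space.

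In the game $\mathcal G_N$, the coins first select a uniform point $z\in\mathbb F^N$, and the player announces a field element. The player then proves that this element equals $\hat f_N(z)$, using the protocol of [15] with error at most $0.01$. The game has polynomial size and horizon, and its value is at least $0.9$. A strategy that wins with probability at least $0.58$ announces the correct element with probability at least $0.57$.

Let $\mathcal I_N$ be the output of Algorithm 1 on $\mathcal G_N$. It is a Yes instance, so every $\tau$-optimal controller is acceptable.

**Step 2: extracting a strategy.** Take an acceptable digital controller of size $S$. By Lemma 4(b), some time $k$ is a good anchor with probability at least $0.03/(LHG)$. The inputs are bounded by $2^S$ and $\mathbf A$ is stable, so $\mathbb E\lVert\mathbf x_k\rVert^2\le4^S\mathrm{poly}(N)$, uniformly in $k$. By Markov's inequality, with positive probability $k$ is a good anchor and $\lVert\mathbf x_k\rVert\le2^S\mathrm{poly}(N)$.

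Fix such a history, including the seed. Over the next $2LHG$ steps, the closed loop depends on this history only through $\mathbf x_k$, the controller's memory and polynomially many seed bits.

The player simulates the closed loop from this point. In round $t$, it simulates up to time $d_t$ and plays $\alpha_t=1-s_{d_t}$. On receiving the real coin, it draws $\nu_{d_t},\dots,\nu_{e_t-1}$ and negates them all if this is needed to make $\beta_t^*$ equal that coin. The coin is fair and the Gaussian law is symmetric, so the simulated noise has the correct law. The player therefore wins with probability $W_k>0.6$.

**Step 3: finite precision.** Hard-wire the controller's step at time $k$, and run the rest of the simulation with $\mathrm{poly}(S,N)$ bits. Couple this run with the exact one. As long as their discrete decisions agree, we can keep their states within $2^{-S'}$ of each other, except with negligible probability, for any chosen $S'=\mathrm{poly}(S,N)$.

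Given the past, each state coordinate has a density bounded by $\sqrt\chi$. There are $O(4^S)$ rounding boundaries. So each coordinate is read differently at a given step with probability $O(4^S2^{-S'}\sqrt\chi)$. The signs of the $Z_t$ are handled in the same way. For a suitable $S'$, the two runs make the same moves with probability at least $0.98$.

This gives a randomised circuit of size $\mathrm{poly}(S,N)$ that wins with probability at least $0.58$. Fixing its random bits gives a deterministic circuit that agrees with $\hat f_N$ on at least a fraction $0.57$ of $\mathbb F^N$. We apply [19], reduce the error below $2^{-N}$ by repetition, and fix the random bits again [20]. The resulting circuit has size $\mathrm{poly}(S,N)$ and decides the PSPACE-complete language on all inputs of length $N$. If $S=\mathrm{poly}(N)$, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. ∎

## REFERENCES

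[1] A. Naha and S. Dey, "Model-free LQG control with chance constraints," arXiv:2605.31310, 2026.

[2] G. Schildbach, P. Goulart and M. Morari, "Linear controller design for chance constrained systems," *Automatica*, vol. 51, 2015.

[3] G. Schildbach, L. Fagiano, C. Frei and M. Morari, "The scenario approach for stochastic model predictive control with bounds on closed-loop constraint violations," *Automatica*, vol. 50, 2014.

[4] M. Kamgarpour and T. Summers, "On infinite dimensional linear programming approach to stochastic control," arXiv:1611.10164, 2016.

[5] A. Tsiamis, D. S. Kalogerias, L. F. O. Chamon, A. Ribeiro and G. J. Pappas, "Risk-constrained linear-quadratic regulators," arXiv:2004.04685, 2020.

[6] S. Hutchinson, N. Jiang and M. Alizadeh, "Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator," arXiv:2604.22158, 2026.

[7] B. Schiffer and L. Janson, "Foundations of safe online reinforcement learning in the linear quadratic regulator: Generalized baselines," arXiv:2410.21081, 2024.

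[8] J. Luedtke, S. Ahmed and G. L. Nemhauser, "An integer programming approach for linear programs with probabilistic constraints," *Math. Program.*, vol. 122, 2010.

[9] V. D. Blondel and J. N. Tsitsiklis, "A survey of computational complexity results in systems and control," *Automatica*, vol. 36, 2000.

[10] A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[11] M. Serry and J. Liu, "Succinct infinite-horizon Lyapunov and LQR value problems are BQP-complete," arXiv:2611.12757, 2026.

[12] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, 1999.

[13] M. L. Littman, "Probabilistic propositional planning: Representations and complexity," in *Proc. AAAI*, 1997.

[14] C. H. Papadimitriou, "Games against nature," *J. Comput. Syst. Sci.*, vol. 31, 1985.

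[15] A. Shamir, "IP = PSPACE," *J. ACM*, vol. 39, 1992.

[16] S. Goldwasser, Y. T. Kalai and G. N. Rothblum, "Delegating computation: Interactive proofs for muggles," *J. ACM*, vol. 62, 2015.

[17] D. Gottesman and S. Irani, "The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems," *Theory of Computing*, vol. 9, 2013.

[18] E. Allender, S. Arora, M. Kearns, C. Moore and A. Russell, "A note on the representational incompatibility of function approximation and factored dynamics," in *Proc. NIPS*, 2002.

[19] P. Gemmell and M. Sudan, "Highly resilient correctors for polynomials," *Inf. Process. Lett.*, vol. 43, 1992.

[20] S. Arora and B. Barak, *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.
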